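\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rw}{\mathcal R_{\mathrm{well}}}
\newcommand{\Rm}{\mathcal R_{\mathrm{mis}}}
\newcommand{\Rl}{\mathcal R_{\mathrm{LS}}}
\newcommand{\Pw}{\mathcal P_{\mathrm{well}}}
\newcommand{\Pm}{\mathcal P_{\mathrm{mis}}}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\lsb}{\widehat\beta^{\mathrm{LS}}}

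\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The minimax cost of misspecification\\ in random-design linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given the distribution of the covariates, least squares is exactly minimax when the regression function is linear. We determine how much the minimax risk can grow when linearity is dropped and the bound on the conditional second moment of the error is kept. We assume a small-ball condition, an $L^4$--$L^2$ norm equivalence, and a sample size $n$ larger than a constant times the dimension $d$.

The worst-case risk of least squares then grows by $O((d/n)^2)$. The minimax risk only grows by $O((d/n)^3)$, and by $O((d/n)^4)$ under an $L^6$--$L^2$ equivalence; these two bounds are achieved by an estimator that uses the distribution of the covariates. We construct examples attaining each of the three orders in every dimension. For every fixed distribution in dimension $d\geq2$ that satisfies the two assumptions, the minimax risk grows by at least a multiple of $n^{-4}$ and least squares is not minimax, once $n$ is large. When the norm of the covariates is also bounded above and away from zero, we find the exact coefficient of $n^{-4}$.
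\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a square-integrable pair in $\R^d\times\R$, with $\Sigma=\E[XX^\top]$ invertible. The best linear predictor has coefficient $\beta^*=\Sigma^{-1}\E[YX]$, so that
\[
Y=\ip{\beta^*}{X}+\eps,\qquad \E[\eps X]=0 .
\]
An estimator $\widehat\beta$, computed from $n$ independent copies $(X_i,Y_i)$, has excess prediction risk $\|\Sigma^{1/2}(\widehat\beta-\beta^*)\|^2$. The risks studied below are unchanged by invertible linear maps of $X$, and we take $\Sigma=I_d$ throughout.

Following Mourtada \cite{M22}, fix the distribution $P_X$ of $X$ and a level $\sigma^2>0$. The \emph{misspecified} class $\Pm$ contains all joint distributions with marginal $P_X$ such that $\E[\eps^2|X]\leq\sigma^2$, with no restriction on $\beta^*$. The \emph{well-specified} subclass $\Pw$ also requires $\E[\eps|X]=0$. Writing $\lsb$ for the ordinary least squares (OLS) estimator, we compare
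\[
\Rw=\inf_{\widehat\beta}\sup_{\Pw}\E\|\widehat\beta-\beta^*\|^2,\quad
\Rm=\inf_{\widehat\beta}\sup_{\Pm}\E\|\widehat\beta-\beta^*\|^2,\quad
\Rl=\sup_{\Pm}\E\|\lsb-\beta^*\|^2 .
\]
Clearly $\Rw\leq\Rm\leq\Rl$.

The first quantity is known exactly. If $n\geq d$ and $P_X$ charges no hyperplane, then OLS is minimax over $\Pw$ and
\begin{equation}\label{eq:well}
\Rw=\sigma^2\,\E\,\tr(S^{-1})\geq\frac{\sigma^2d}{n-d+1},\qquad S=\sum_{i=1}^nX_iX_i^\top
\end{equation}
\cite[Theorem 1 and Corollary 1]{M22}. For the other two, Proposition 3 of \cite{M22} gives, under a small-ball condition and a fourth-moment condition, and for $n$ at least a constant times $d$,
\begin{equation}\label{eq:known}
\frac{\sigma^2d}{n}\leq\Rm\leq\Rl\leq\frac{\sigma^2d}n+C\sigma^2\Big(\frac dn\Big)^{3/2}.
\end{equation}
Thus the three risks agree to first order when $d=o(n)$. This leaves open whether the exact result \eqref{eq:well} extends to $\Pm$, and if not, to which order it holds. We show that $\Rl$ departs from $\Rw$ at the second order in $d/n$, whereas for light-tailed covariates $\Rm$ only departs from it at the fourth order.

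\subsection{Summary of contributions}

All results below are under the two conditions used for \eqref{eq:known} (Assumptions \ref{ass:sb} and \ref{ass:l4}), with $n\geq Cd$.
\begin{enumerate}
\item We prove that $\Rl-\Rw=O(\sigma^2(d/n)^2)$ and $\Rm-\Rw=O(\sigma^2(d/n)^3)$. The second bound improves to $O(\sigma^2(d/n)^4)$ if the linear marginals of $X$ have bounded sixth moments (Theorem \ref{thm:upper}).
\item None of the exponents $2,3,4$ can be improved, in any dimension (Theorem \ref{thm:examples}). The same examples show that the first-order agreement of the three risks can fail when $d/n$ tends to a small positive limit.
\item For every fixed $P_X$, we prove that $\liminf n^4(\Rm-\Rw)\geq\sigma^2\Gamma(P_X)$, where $\Gamma(P_X)$ is the value of an explicit quadratic program. If $\|X\|$ is bounded above and away from zero, this is the exact limit (Theorem \ref{thm:fixed}). For $d\geq2$, the constant is always positive, and $\Rw<\Rm<\Rl$ for all large $n$ (Corollary \ref{cor:strict}).
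\end{enumerate}

\subsection{Related work}

The closest work is \cite{M22}, from which we take the model, formula \eqref{eq:well} and a bound on the lower tail of $S$. Its minimax analysis has been extended to quantiles of the loss \cite{EME24} and to elliptical constraints on $\beta^*$ \cite{PWX24}. Bounds of order $d/n$ for misspecified regression appear in \cite{AC11,HKZ14,O16}. Under different assumptions, which bound the response rather than the error, nonlinear predictors can improve on least squares \cite{MVZ21,VZ23}. The bias that misspecification induces in OLS can also be removed by changing the sampling distribution \cite{DWH22}, which is not possible here. To our knowledge, \eqref{eq:known} was the most precise estimate of $\Rm$ for general covariates, and no lower bound separating it from $\Rw$ was available under these assumptions.

Several ideas in the proofs have earlier sources. It is known from semi-supervised regression that knowledge of $P_X$ can reduce the asymptotic variance under misspecification \cite{CC18,A22}; the same mechanism underlies fitted control variates \cite{OGC17}. That gain vanishes at well-specified distributions, which are least favorable to first order, so it does not by itself bound the minimax risk. Our estimator applies a very small amount of such an adjustment. It takes the form of a second-order $U$-statistic, as do the corrections of \cite{RLTV08}. Higher-order expansions of the moments of estimators in fixed dimension are classical, see \cite{N59}. Our lower bounds start from an integration by parts of the kind used in Brown's identity \cite{B71} and in the van Trees inequality \cite{GL95}.

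\paragraph{Notation.}
The norm $\|\cdot\|$ is the Euclidean or Hilbert norm, while $\op\cdot$ and $\hs\cdot$ are the operator and Hilbert--Schmidt norms. Coordinates are written as superscripts. The vector $X'$ is an independent copy of $X$, and $L^q$ norms of functions refer to $P_X$ or $P_X\otimes P_X$. For a kernel $k$ and a function $f$, we set $k[f]=\E[f(X)k(X,X')f(X')]$. The letters $C,c$ denote positive constants that may change between lines and depend only on the constants $C_0,\alpha,\kappa$ below.

\section{Minimax analysis under misspecification}

The following are Assumptions 1 and 3 of \cite{M22}.

\begin{assumption}[Small-ball condition]\label{ass:sb}
For some $C_0\geq1$ and $\alpha\in(0,1]$, one has $\P(|\ip vX|\leq t)\leq(C_0t)^\alpha$ for all unit vectors $v$ and all $t>0$.
\end{assumption}

\begin{assumption}[Fourth moments]\label{ass:l4}
For some $\kappa\geq 1$, one has $\E\ip vX^4\leq\kappa$ for all unit vectors $v$.
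\end{assumption}

\subsection{Upper bounds}

The tails of $X$ enter through the truncated sixth moment
\[
\eta=\big\|\E\big[\min(1,\|X\|^2/n)^2\,XX^\top\big]\big\|_{\mathrm{op}} .
\]
By H\"older's inequality, Assumption \ref{ass:l4} gives $\eta\leq\kappa d/n$. Likewise $\eta\leq\kappa_6(d/n)^2$, where $\kappa_6=\sup_{\|v\|=1}\E\ip vX^6$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:sb} and \ref{ass:l4}, if $n\geq Cd$, then
\begin{align}
\Rl-\Rw&\leq C\sigma^2(d/n)^2,\label{eq:upper-ls}\\
\Rm-\Rw&\leq C\sigma^2(d/n)^2\,\eta\leq C\sigma^2\min\big\{\kappa(d/n)^3,\ \kappa_6(d/n)^4\big\}.\label{eq:upper-mis}
\end{align}
The bound \eqref{eq:upper-mis} is achieved by an estimator that is linear in the responses and depends on $P_X$, but not on $\sigma^2$.
\end{theorem}

Theorem 3 of \cite{M22} gives $\Rw\leq\sigma^2(d/n+C(d/n)^2)$ in this setting. Hence the exponent $3/2$ in \eqref{eq:known} can be replaced by $2$, and by \eqref{eq:well} this is optimal for $d\geq2$. The finer orders in \eqref{eq:upper-mis} only become visible when $\Rm$ is compared with $\Rw$ itself.

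\subsection{Matching lower bounds in every dimension}

For $s\geq2$, let $P_{d,s}$ be the distribution of $X=R\theta$, where $\theta$ is uniform on $S^{d-1}$ and $R>0$ is independent of $\theta$, with
\[
\P(R^2=sd)=s^{-2},\qquad \P\Big(R^2=\frac{sd}{s+1}\Big)=1-s^{-2}.
\]
Then $\E R^2=d$, $\E R^4\leq2d^2$ and $R^2\geq2d/3$. Since $\P(\sqrt d\,|\theta^1|\leq t)\leq t$ and $\E(\theta^1)^4\leq3/d^2$, both assumptions hold with $(C_0,\alpha,\kappa)=(2,1,6)$. If $sd\leq n$, then $\eta=\E R^6/(n^2d)$ lies between $s(d/n)^2$ and $2s(d/n)^2$.

\begin{theorem}\label{thm:examples}
There is an absolute constant $c>0$ such that, for all $d,n\geq1$ and $2\leq s\leq cn/d$, the distribution $P_X=P_{d,s}$ satisfies
\[
\Rm-\Rw\geq c\,\sigma^2s\Big(\frac dn\Big)^4,\qquad
\Rl-\Rw\geq\frac{c\,\sigma^2}{s}\Big(\frac dn\Big)^2 .
\]
\end{theorem}

So the bound $C\sigma^2(d/n)^2\eta$ is attained up to a constant along the whole family. For $s=2$, the constant $\kappa_6$ is bounded uniformly in $d$, and the two differences are of exact order $(d/n)^4$ and $(d/n)^2$. For $s=cn/d$, which gives a distribution depending on $n$, the first difference is of exact order $(d/n)^3$.

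\begin{remark}[Proportional dimension]
Take $s=2$ and let $d/n$ tend to a sufficiently small positive limit. By Theorems \ref{thm:upper} and \ref{thm:examples}, both $\Rm/\Rw$ and $\Rl/\Rm$ stay bounded away from $1$. It is deduced in \cite{M22} that, for $d=o(n)$, OLS is asymptotically minimax over $\Pm$ and Gaussian noise is asymptotically least favorable. The condition $d=o(n)$ therefore cannot be removed from either statement.
\end{remark}

\subsection{The exact constant for a fixed distribution}

Let $\M$ be the set of measurable $m:\R^d\to[-1,1]$ such that $\E[m(X)X]=0$. Let $\K$ be the cone of finite nonnegative combinations of the kernels $m(x)m(y)$, $m\in\M$. Define
\begin{gather*}
\Omega(x,y)=\|x\|^2\|y\|^2\ip xy+\ip xy^3,\\
\Gamma(P_X)=\sup_{K\in\K}\E\big[3\,\Omega(X,X')K(X,X')-\|X\|^2K(X,X')^2\big]\in[0,+\infty].
\end{gather*}

\begin{theorem}\label{thm:fixed}
Fix $P_X$ satisfying Assumptions \ref{ass:sb} and \ref{ass:l4}, and let $n\to\infty$.
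\begin{enumerate}
\item $n^2(\Rl-\Rw)\to3\sigma^2\sup_{m\in\M}\Omega[m]$.
\item $\liminf n^4(\Rm-\Rw)\geq\sigma^2\Gamma(P_X)$.
\item If in addition $r_0\leq\|X\|\leq r_1$ almost surely, for some $0<r_0\leq r_1<\infty$, then $\Gamma(P_X)$ is finite and
\[
\Rm=\sigma^2\,\E\,\tr(S^{-1})+\frac{\sigma^2\Gamma(P_X)}{n^4}+o(n^{-4}).
\]
\end{enumerate}
\end{theorem}

The extra condition in the third point holds for bounded covariates that include an intercept.

\begin{corollary}\label{cor:strict}
Let $d\geq2$, and fix $P_X$ satisfying Assumptions \ref{ass:sb} and \ref{ass:l4}. Then $\Gamma(P_X)>0$, and $\Rw<\Rm<\Rl$ for all large $n$. If also $\E\|X\|^6<\infty$, then $\Rm-\Rw$ is of exact order $n^{-4}$.
\end{corollary}

\begin{proof}
It suffices to find $m\in\M$ with $\Omega[m]>0$. Indeed, a small multiple of $m(x)m(y)$ then shows that $\Gamma(P_X)>0$, and Theorems \ref{thm:upper} and \ref{thm:fixed} give the rest. Now
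\[
\Omega[m]=\big\|\E[m(X)\|X\|^2X]\big\|^2+\big\|\E[m(X)X^{\otimes3}]\big\|^2 .
\]
Suppose that this vanishes on $\M$. By $L^1$--$L^\infty$ duality, every cubic form in $X$ is then almost surely equal to a linear form. Multiplication by $(X^1)^2$ is thus a symmetric operator on the space of linear forms, and it has an eigenvector $\ip vX$. Since $\ip vX\neq0$ almost surely, $(X^1)^2$ is constant, hence equal to $1$. The same holds for $(X^2)^2$. So $X^1=\pm X^2$ almost surely, contradicting Assumption \ref{ass:sb}.
\end{proof}

\begin{remark}[The sphere]
Let $X$ be uniform on $\sqrt d\,S^{d-1}$, with $d\geq2$. In the definition of $\Gamma$, one may replace $\Omega$ by $\Omega_3(x,y)=\ip xy^3-\frac{3d^2}{d+2}\ip xy$. This kernel belongs to $\K$, by the addition formula for spherical harmonics of degree $3$. The optimal kernel is therefore $3\Omega_3/(2d)$, and
\[
\Gamma(P_X)=\frac9{4d}\|\Omega_3\|_{L^2}^2=\frac{27\,d^4(d-1)}{2(d+2)^2(d+4)} .
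\]
\end{remark}

\paragraph{Idea of the proofs.}
The following heuristic explains the exponent $4$. Take $d$ fixed and $\sigma=1$, and suppose that $m(X)=\E[\eps|X]$ has a given shape and squared norm $t$. Misspecification adds about $t/n^2$ to the risk of OLS. On the other hand, $m$ uses up part of the budget $\E[\eps^2|X]\leq1$, and this part of the error can be learned. Subtracting a fraction $\lambda$ of an estimate of $m$ saves about $\lambda t/n$, at a cost in variance of $\lambda^2/n^2$. With $\lambda$ of order $1/n$, the saving cancels the loss for every $t$, and the cost is $n^{-4}$. Conversely, for $t\ll1/n$ no estimator saves more than about $t^2$, and the maximum of $t/n^2-t^2$ is of order $n^{-4}$.

Two devices make this rigorous uniformly in $d$. For the lower bounds (Section \ref{sec:lower}), we perturb the Gaussian density by an odd function, which moves its mean and preserves its second moment. For the upper bounds (Section \ref{sec:upper}), we multiply the correction by $S$, so that its correlation with the OLS error can be computed exactly.

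\section{The risk of least squares}\label{sec:ols}

In all proofs, $\sigma=1$ by scaling, $\gamma=d/n$, and $n\geq Cd$. We write $Z=\lsb-\beta^*=S^{-1}\sum_i\eps_iX_i$.

\subsection{Preliminaries}

Let $S_N$ be the sum of $N$ independent copies of $XX^\top$. Theorem 4 of \cite{M22} states that, under Assumption \ref{ass:sb} and for $N\geq6d/\alpha$,
\[
\P\big(\lambda_{\min}(S_N/N)\leq t\big)\leq(C't)^{\alpha N/6}\qquad(0<t<1),
\]
with $C'$ depending only on $C_0,\alpha$. By integration, there is a constant $L=L(C_0,\alpha)\geq2$ such that, for $N\geq Cd$,
\begin{equation}\label{eq:tail}
\E\big[\op{NS_N^{-1}}^2\,\one(\op{NS_N^{-1}}>L/2)\big]\leq Ce^{-cN}.
\end{equation}
For fixed $P_X$, the same tail bound and the law of large numbers show that $nS^{-1}\to I_d$ in every $L^q$, $q<\infty$.

Assumption \ref{ass:l4} and the Cauchy--Schwarz inequality give, for every linear map $M$ from $\R^d$ to a Hilbert space,
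\begin{equation}\label{eq:moments}
\E\|MX\|^4\leq\kappa\hs M^4,\qquad \E[\|X\|^2XX^\top]\preccurlyeq\kappa d\,I_d .
\end{equation}
Since $\E[\|X\|^2\one(\|X\|^2\geq d/2)]\geq d/2$, we also have $\eta\geq\gamma^2/8$. Set
\[
T=\{x:\|x\|^2\leq n/(4L)\},\qquad \nu=\op{\E[XX^\top\one_{T^c}(X)]}.
\]
Then $\nu\leq C\eta\leq C\gamma$ and $\P(X\notin T)\leq C\gamma\nu$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:outside}
\big\|\E[f(X)X\one_{T^c}(X)]\big\|^2\leq C\gamma\nu^2\qquad\text{whenever }|f|\leq1 .
\end{equation}

For a distribution in $\Pm$, the function $m(x)=\E[\eps|X=x]$ belongs to $\M$. Expanding the square and using \eqref{eq:well},
\begin{equation}\label{eq:ols}
\E\|Z\|^2\leq\Rw+W(m),\qquad W(m)=n(n-1)\,\E\big[m(X_1)m(X_2)\ip{S^{-2}X_1}{X_2}\big],
\end{equation}
with equality if $\E[\eps^2|X]=1$. Every $m\in\M$ arises from an error with values $\pm1$. Hence
\begin{equation}\label{eq:supW}
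\Rl-\Rw=\sup_{m\in\M}W(m).
\end{equation}

\subsection{Structure of the quadratic form $W$}

For a Hilbert-valued map $\Phi$ and a real function $f$, write $\Phi f=\E[f(X)\Phi(X)]$.

\begin{lemma}\label{lem:W}
There exist a kernel $Q$ vanishing outside $T\times T$, a Hilbert space $\mathcal H$, and a map $\Phi:\R^d\to\mathcal H$ vanishing outside $T$, with the following properties.
\begin{enumerate}
\item[(i)] $\|\Phi(x)\|\leq C\|x\|^3/n$, and $\big\|\ip{\Phi(X)}\Theta/\|X\|^2\big\|_{L^4}\leq C\|\Theta\|/n$ for every $\Theta\in\mathcal H$.
\item[(ii)] For every $m\in\M$, one has $|Q[m]|\leq\|\Phi m\|^2$ and
\[
|W(m)-Q[m]|\leq C\big(\sqrt\gamma\,\nu\,\|\Phi m\|+\gamma\nu^2+e^{-cn}\big).
\]
\item[(iii)] For $x=R\theta$ and $y=R'\theta'$ in $T$, with $R,R'\geq0$ and $\theta,\theta'\in S^{d-1}$,
\[
|n^2Q(x,y)-3\Omega(x,y)|\leq CR^3R'^3\Big\{\Big(\sqrt\gamma+\frac{R^2+R'^2}n\Big)|\ip\theta{\theta'}|+D(\theta,\theta')\Big\}.
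\]
Here $0\leq D\leq C\sqrt\gamma$, and for each $\theta$ the average of $D(\theta,\cdot)^2$ over $S^{d-1}$ is at most $C\gamma/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=n(\sum_{i\geq3}X_iX_i^\top)^{-1}$ and $G(x,y)=n^2\ip{(nB^{-1}+xx^\top+yy^\top)^{-2}x}{y}$. Then $W(m)=(1-1/n)\E_B\,G[m]$. Since $\ip{S^{-2}X_i}{X_i}\leq\op{S^{-1}}$ for any values of the sample, $|G|\leq n\op B$. By \eqref{eq:tail}, the complement of the event $\mathcal G=\{\op B\leq L\}$ contributes at most $Ce^{-cn}$ to $|W(m)|$. We now fix $B$ in $\mathcal G$.

\emph{Series expansion.} Put
\[
u_x=\frac1{1+\ip{Bx}x/n},\quad \ell_x=1-u_x,\quad v_x=\frac{u_x\|Bx\|^2}n,\quad \xi_x=\sqrt{\frac{u_x}n}\,B^{1/2}x,\quad \rho=\ip{\xi_x}{\xi_y}.
\]
We have $\|\xi_x\|^2=\ell_x<1$, $v_x\leq L\ell_x$ and $\ell_x\leq L\|x\|^2/n$. In particular $\ell_x\leq1/4$ on $T$. The Woodbury formula for a rank-two update gives
\[
G=u_xu_y\frac{(1+\rho^2)\ip{B^2x}y-(v_x+v_y)\ip{Bx}y}{(1-\rho^2)^2}=\sum_{k\geq0}G_k,
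\]
where
\[
G_k=u_xu_y\rho^{2k}\big\{(2k+1)\ip{B^2x}y-(k+1)(v_x+v_y)\ip{Bx}y\big\}.
\]
Note that $|G_k|\leq C(k+1)n\rho^{2k}$. Summing the series when $\rho^2\leq1/2$, and using $|G|+|G_0|\leq Cn$ otherwise, we get
\begin{equation}\label{eq:GG0}
|G-G_0|\leq Cn\rho^2 .
\end{equation}
Define the tensors
\[
a_0(x)=-\ell_xB^{1/2}x,\qquad a_k(x)=u_x\,\xi_x^{\otimes2k}\otimes B^{1/2}x\quad(k\geq1),
\]
and $b_k(x)=v_xu_x\,\xi_x^{\otimes2k}\otimes B^{1/2}x$ for $k\geq0$. With $B$ acting on the last factor, let
\[
\widetilde G_k=(2k+1)\ip{a_k(x)}{Ba_k(y)}-(k+1)\big\{\ip{b_k(x)}{a_k(y)}+\ip{a_k(x)}{b_k(y)}\big\},\qquad \widetilde G=\sum_{k\geq0}\widetilde G_k .
\]
Then $\widetilde G_k=G_k$ for $k\geq1$. For $m\in\M$, we have $\E[m(X)u_XX]=-\E[m(X)\ell_XX]$, so $\widetilde G_0[m]=G_0[m]$. Thus $\widetilde G[m]=G[m]$. We set
\begin{align*}
Q(x,y)&=(1-1/n)\,\one_T(x)\one_T(y)\,\E_B[\one_{\mathcal G}\widetilde G(x,y)],\\
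\Phi(x)&=C_1\one_T(x)\one_{\mathcal G}\cdot\big(2^ka_k(x),2^kb_k(x)\big)_{k\geq0},
\end{align*}
where $C_1$ is a large constant. The space $\mathcal H$ consists of the square-integrable functions of $B$ with values in the orthogonal sum of the tensor spaces.

\emph{Proof of (i).} At a given $B$, the vector $\Phi(x)$ has the form $\phi_B(x)\otimes B^{1/2}x$, with $\|\phi_B(x)\|\leq C\ell_x\leq C\|x\|^2/n$. This gives the first bound. View the value $\Theta_B$ of $\Theta$ as a linear map on $\R^d$. Then
\[
|\ip{\Phi(x)}\Theta|\leq\frac{C\|x\|^2}n\,\E_B\big[\one_{\mathcal G}\|\Theta_BB^{1/2}x\|\big],
\]
and the second bound follows from Minkowski's inequality and \eqref{eq:moments}.

\emph{Proof of (ii).} Write $m'=m\one_T$ and $m''=m\one_{T^c}$. For fixed $B$ in $\mathcal G$, with $\rho$ evaluated at $(X,X')$,
\begin{equation}\label{eq:rho}
n\,\E[\rho^2\one_{T^c}(X)\one_{T^c}(X')]\leq\frac1n\E[\ip{BX}{X'}^2\one_{T^c}(X)\one_{T^c}(X')]\leq L^2\gamma\nu^2 .
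\end{equation}
It follows that
\begin{equation}\label{eq:large}
\|a_km''\|^2+\|b_km''\|^2\leq C\gamma\nu^2\qquad(k\geq0).
\end{equation}
Indeed, for $k\geq1$ we use $|\ip{a_k(x)}{a_k(y)}|\leq n\rho^2$ and $v_x\leq L$, and for $k=0$ we use \eqref{eq:outside}. By \eqref{eq:GG0}, \eqref{eq:rho} and the case $k=0$ of \eqref{eq:large}, the region $T^c\times T^c$ contributes at most $C\gamma\nu^2$ to $|\widetilde G[m]|$.

Elsewhere $\rho^2\leq1/4$, and the series can be integrated term by term. Let $A^2=\sum_k4^k(\|a_km'\|^2+\|b_km'\|^2)$. The region $T\times T$ contributes at most $CA^2$. By \eqref{eq:large} and the Cauchy--Schwarz inequality, the two mixed regions contribute at most $C\sqrt\gamma\,\nu A$. Since $\|\Phi m\|^2=C_1^2\,\E_B[\one_{\mathcal G}A^2]$, averaging over $B$ proves (ii).

\emph{Proof of (iii).} Consider
\begin{align*}
p_B(\theta,\theta')={}&\big\{\ip{B\theta}\theta\ip{B\theta'}{\theta'}+3\ip{B\theta}{\theta'}^2\big\}\ip{B^2\theta}{\theta'}\\
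&+\big\{\|B\theta\|^2\ip{B\theta'}{\theta'}+\ip{B\theta}\theta\|B\theta'\|^2\big\}\ip{B\theta}{\theta'},
\end{align*}
so that $R^3R'^3p_{I_d}=3\Omega(x,y)$. On $T\times T$ we have $1-u_x\leq CR^2/n$ and $\rho^2\leq\min(1/16,CR^2R'^2/n^2)$. Keeping the leading terms of $\widetilde G_0$ and $G_1$ gives
\[
|n^2\widetilde G-R^3R'^3p_B|\leq CR^3R'^3\,\frac{R^2+R'^2}n\sum_{j=1,2}|\ip{B^j\theta}{\theta'}| .
\]
With $E_j=B^j-I_d$, we also have
\[
|p_B-p_{I_d}|\leq C\sum_{j=1,2}\big\{|\ip{E_j\theta}{\theta'}|+|\ip\theta{\theta'}|(\|E_j\theta\|+\|E_j\theta'\|)\big\}.
\]
By \eqref{eq:moments}, $\E[\one_{\mathcal G}\|E_j\theta\|^2]\leq C\,\E\|(B^{-1}-I_d)\theta\|^2\leq C\gamma$. Finally, $(1-1/n)\P(\mathcal G)\geq1-C/n$. This proves (iii) with $D(\theta,\theta')=\sum_{j=1,2}\E[\one_{\mathcal G}|\ip{E_j\theta}{\theta'}|]$.
\end{proof}

By duality, point (i) implies that, for every square-integrable $f$,
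\begin{equation}\label{eq:dual}
\|\Phi f\|^2\leq\frac C{n^2}\E\big[f(X)^2\|X\|^4\one_T(X)\big].
\end{equation}
In particular $\|\Phi m\|\leq C\gamma$ on $\M$. By (ii), $|Q[m]|\leq C\gamma^2$ and $|W(m)-Q[m]|\leq C\gamma^{5/2}$. Together with \eqref{eq:supW}, this proves \eqref{eq:upper-ls}.

For fixed $P_X$, point (iii) and dominated convergence give $n^2Q\to3\Omega$ in $L^1$. Hence
\begin{equation}\label{eq:Wlimit}
\sup_{m\in\M}|n^2W(m)-3\Omega[m]|\to0,
\end{equation}
which proves the first point of Theorem \ref{thm:fixed}.

\section{Proofs of the lower bounds}\label{sec:lower}

\subsection{A lower bound on the Bayes risk}

Let $\varphi$ be the standard Gaussian density. Let $\zeta$ be a smooth odd function such that $\zeta$ and $\zeta'$ are bounded, and put $a_\zeta=\int z\zeta(z)\varphi(z)\,\mathrm dz$. Let $\mu$ be a random function, independent of the covariates and with distribution $\pi$. We assume that each realization satisfies $\E[\mu(X)X]=0$ and $\|\mu\|_\infty\|\zeta\|_\infty\leq1/2$.

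Given $\mu$ and the covariates, draw the errors $\eps_i$ independently, with densities
\[
z\mapsto\varphi(z)\big(1+\mu(X_i)\zeta(z)\big).
\]
Each has second moment $1$ and mean $a_\zeta\mu(X_i)$. So for every $\mu$ and $\beta^*$, the resulting distribution belongs to $\Pm$. After averaging over $\mu$, the conditional density of $(\eps_1,\dots,\eps_n)$ with respect to the standard Gaussian measure is
\[
\Lambda=\E_\pi\prod_{i=1}^n\big(1+\mu(X_i)\zeta(\eps_i)\big).
\]
Let $\partial_i$ denote the derivative in $\eps_i$, and set $V=\sum_iX_i\,\partial_i\log\Lambda$.

\begin{lemma}\label{lem:bayes}
With the last expectation taken under this mixture,
\[
\Rm-\Rw\geq a_\zeta^2\,\E_\pi W(\mu)-\E\|S^{-1}V\|^2 .
\]
\end{lemma}

\begin{proof}
Draw $\beta^*\sim\mathcal N(0,\lambda^{-1}I_d)$ independently. The posterior density of $\beta^*$ is smooth with Gaussian decay, and its logarithmic gradient at $\beta^*$ equals $-\lambda\beta^*+SZ-V$. This gradient has posterior mean zero. Hence
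\[
\E[Z\,|\,\text{data}]=\E[S^{-1}(V+\lambda\beta^*)\,|\,\text{data}].
\]
The Bayes estimator is $\lsb-\E[Z\,|\,\text{data}]$. By Jensen's inequality and the independence of $\beta^*$, its risk is
\[
\E\|Z\|^2-\E\big\|\E[Z\,|\,\text{data}]\big\|^2\geq\E\|Z\|^2-\E\|S^{-1}V\|^2-\lambda\,\E\,\tr(S^{-2}).
\]
This is a lower bound on $\Rm$. The last expectation is finite by \eqref{eq:tail}. Let $\lambda\to0$ and use the equality case of \eqref{eq:ols}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:examples}}

All constants are now absolute. Since $s\gamma$ is small, $n\geq Cd$ and $X\in T$ almost surely, so $\nu=0$.

\paragraph{The prior.}
Let $\chi=\chi(R)$ equal $1$ at the larger value of $R$ and $-\chi_0$ at the smaller one, where $\chi_0$ is determined by $\E[\chi R]=0$. Then $0<\chi_0\leq2s^{-3/2}\leq1$, and direct computation gives
\begin{equation}\label{eq:chi}
\E[\chi R^3]=\frac{d^{3/2}\sqrt s}{s+1},\qquad \E[|\chi|R^3]\leq2\,\E[\chi R^3],\qquad \E\chi^2\leq\frac3{s^2},\qquad \E[\chi^2R^2]\leq\frac{2d}s .
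\end{equation}
Let $g(z)=ze^{-z^2/2}$ and $\delta\sim\mathcal N(0,I_d)$, and define
\[
m_\delta(R\theta)=\chi(R)\,g(\ip\delta\theta).
\]
Since $R$ and $\theta$ are independent, $m_\delta\in\M$ for every $\delta$. We apply Lemma \ref{lem:bayes} with $\zeta=\sin$ and $\mu=\sqrt t\,m_\delta$, where $t\in(0,1/4]$ is chosen below.

\paragraph{The positive term.}
With $\omega=\ip\theta{\theta'}$, a Gaussian integral gives
\[
K(R\theta,R'\theta'):=\E_\delta[m_\delta(R\theta)m_\delta(R'\theta')]=\chi(R)\chi(R')\frac{\omega}{(4-\omega^2)^{3/2}} .
\]
As $\Omega=R^3R'^3(\omega+\omega^3)$ and $\E\omega^2=1/d$, we get $\E[\Omega K]\geq\E[\chi R^3]^2/(8d)$. Lemma \ref{lem:W}(iii) and the Cauchy--Schwarz inequality give
\[
\E\big|(n^2Q-3\Omega)K\big|\leq C(\sqrt\gamma+s\gamma)\,\E[|\chi|R^3]^2/d .
\]
For $s\gamma$ small enough, this is at most $\E[\Omega K]$. By Lemma \ref{lem:W}(ii) and \eqref{eq:chi},
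\begin{equation}\label{eq:positive}
\E_\delta W(m_\delta)\geq c\gamma^2/s-Ce^{-cn}.
\end{equation}
The exponential term is negligible because $\gamma^2/s\geq n^{-3}$ and $n$ is large. With \eqref{eq:supW}, this proves the bound on $\Rl$.

\paragraph{The negative term.}
Write $X_i=R_i\theta_i$, $\chi_i=\chi(R_i)$, $z_i=\ip\delta{\theta_i}$ and $l_i=1+\sqrt t\,\chi_ig(z_i)\sin\eps_i\geq1/2$. Then
\[
\partial_i\Lambda=\sqrt t\,\chi_i\cos(\eps_i)\,\E_\delta\Big[g(z_i)\prod_{j\neq i}l_j\Big].
\]
The function $\tau(z)=e^{-z^2/2}/2$ satisfies $g(z)=z\tau(z)-\tau'(z)$. Gaussian integration by parts therefore gives $\E_\delta[g(z_i)f(\delta)]=\E_\delta[\tau(z_i)\ip{\theta_i}{\nabla f(\delta)}]$ for $f=\prod_{j\neq i}l_j$. It follows that $V$ is the conditional expectation, given all covariates and errors, of
\[
\widetilde V=\sum_{i\neq j}X_i\,p_i\ip{\theta_i}{\theta_j}q_j,\qquad
p_i=\frac{\sqrt t\,\chi_i\tau(z_i)\cos\eps_i}{l_i},\quad q_j=\frac{\sqrt t\,\chi_jg'(z_j)\sin\eps_j}{l_j}.
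\]
Given $\delta$, the pairs $(X_i,\eps_i)$ are i.i.d. We have $\E[q_j|X_j,\delta]=0$ because the sine is odd, and $\E[p_iX_i\theta_i^\top|\delta]=0$ because $\E[\chi R]=0$. So each summand is centered in each of its two arguments, and summands with different unordered pairs of indices are orthogonal. Since $|p_i|\leq\sqrt t|\chi_i|$ and $|q_j|\leq2\sqrt t|\chi_j|$,
\[
\E\|V\|^2\leq\E\|\widetilde V\|^2\leq8n^2t^2\,\E[\chi^2R^2]\,\E[\chi^2]/d\leq48\,n^2t^2/s^3 .
\]
We also have $|\partial_i\log\Lambda|\leq2\sqrt t\leq1$, so that $\|S^{-1}V\|^2\leq n\op{S^{-1}}$. We use this last bound when $\op{nS^{-1}}>L$. By \eqref{eq:tail},
\[
\E\|S^{-1}V\|^2\leq Ct^2/s^3+Ce^{-cn}.
\]

\paragraph{Conclusion.}
Lemma \ref{lem:bayes} and \eqref{eq:positive} now yield
\[
\Rm-\Rw\geq c_2\,t\gamma^2/s-C_2\,t^2/s^3-Ce^{-cn}
\]
for absolute constants $c_2,C_2$. Take $t=c_2(s\gamma)^2/(2C_2)$, which is at most $1/4$ when $s\gamma$ is small. The first two terms add up to $c_2^2s\gamma^4/(4C_2)$. Since $s\gamma^4\geq n^{-4}$, the exponential term is again negligible. \qed

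\subsection{Proof of the second point of Theorem \ref{thm:fixed}}

Fix $K\in\K$ and a function $\zeta$ as above. We can write $K(x,y)=\E_f[f(x)f(y)]$, where the random function $f$ has the same distribution as $-f$ and takes finitely many values, each a multiple of an element of $\M$. Apply Lemma \ref{lem:bayes} with $\mu=f/n$. By \eqref{eq:Wlimit},
\begin{equation}\label{eq:fixed-positive}
n^4\,\E_fW(f/n)\to3\,\E[\Omega K].
\end{equation}

Let $\E_0$ be the expectation under which the $\eps_i$ are standard Gaussian and independent of the covariates. The following estimates are under $\E_0$, with constants depending on $P_X$, $\zeta$ and the distribution of $f$. Abbreviate $f_i=f(X_i)$, $\zeta_i=\zeta(\eps_i)$ and $\zeta_i'=\zeta'(\eps_i)$, and set
\[
A_f=\frac1{\sqrt n}\sum_jf_j\zeta_j,\qquad V_f=\frac1{\sqrt n}\sum_iX_if_i\zeta_i',\qquad \Pi_f=\prod_j\Big(1+\frac{f_j\zeta_j}n\Big).
\]
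Both sums have centered terms. Hence $A_f$ is bounded in every $L^q$, $q<\infty$, and $V_f$ is bounded in $L^4$. The product $\Pi_f$ is bounded above and away from zero, and
\[
\Pi_f=1+n^{-1/2}A_f+O\big((1+A_f^2)/n\big).
\]
So $\Lambda^{-1}$ is bounded and tends to $1$ in probability. Since $\zeta\zeta'$ is odd,
\[
\sum_i\frac{X_if_i\zeta_i'}{1+f_i\zeta_i/n}=\sqrt n\,V_f+O_{L^4}(n^{-1/2}).
\]
Multiply the last two expansions and average over $f$. The term $\sqrt n\,\E_fV_f$ vanishes by symmetry, which leaves
\[
n\Lambda V=\E_f[A_fV_f]+O_{L^3}(n^{-1/2}),\qquad \E_f[A_fV_f]=\frac1n\sum_{i,j}X_i\zeta_i'\,K(X_i,X_j)\,\zeta_j .
\]
In this double sum, the diagonal terms are centered and contribute $O_{L^2}(n^{-1/2})$. The other terms are pairwise orthogonal, because $\E[XK(X,y)]=0$ and $\E_0\zeta_j=\E_0\zeta_j\zeta_j'=0$. Moreover, $\E_f[A_fV_f]$ is bounded in $L^3$ and $nS^{-1}\to I_d$ in every $L^q$. Therefore
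\[
n^4\,\E\|S^{-1}V\|^2=\E_0\big[\Lambda^{-1}\|nS^{-1}(n\Lambda V)\|^2\big]\to\Big(\int\zeta^2\varphi\Big)\Big(\int\zeta'^2\varphi\Big)\E\big[\|X\|^2K(X,X')^2\big].
\]
Combine this with \eqref{eq:fixed-positive} and Lemma \ref{lem:bayes}. For $\zeta(z)=b\sin(z/b)$ with $b\to\infty$, the two integrals and $a_\zeta$ tend to $1$. Taking the supremum over $K$ completes the proof. \qed

\section{Proofs of the upper bounds}\label{sec:upper}

\subsection{A corrected least squares estimator}

Call a square-integrable map $F:\R^d\times\R^d\to\R^d$ \emph{balanced} if it vanishes outside $T\times T$ and, for almost all $x$ and $y$,
\begin{equation}\label{eq:balanced}
\E F(X,y)=0,\qquad \E[F(x,X)X^\top]=0 .
\end{equation}
We write $Fm(x)=\E[F(x,X)m(X)]$ and $\mathcal B_F(m)=\E[m(X)\ip X{Fm(X)}]$.

Let $Cd\leq n_0\leq n/2$ and $N=n-n_0$. Denote by $S_0$ and $\widehat\beta_0=\beta^*+Z_0$ the analogues of $S$ and $\lsb$ for the first $n_0$ observations, and let
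\[
\mathcal A=\big\{\op{n_0S_0^{-1}}\leq L,\ \hs{S_0}\leq2n_0\sqrt d\big\}.
\]
From \eqref{eq:tail}, $\E\hs{S_0-n_0I_d}^2\leq\kappa n_0d^2$ and $\E\|\sum_{i\leq n_0}\eps_iX_i\|^2\leq n_0d$, we obtain
\begin{equation}\label{eq:pilot}
\P(\mathcal A)\geq1-Cd/n_0\geq1/2,\qquad \E[\one_{\mathcal A}\|Z_0\|^2]\leq Cd/n_0 .
\end{equation}
For distinct $i,j>n_0$, put $h_{ij}=F(X_i,X_j)(Y_j-\ip{\widehat\beta_0}{X_j})$, and let $H$ be the sum of these $N(N-1)$ terms. The estimator is
\begin{equation}\label{eq:estimator}
\widetilde\beta=\lsb-SU,\qquad U=\frac{\one_{\mathcal A}}{\P(\mathcal A)}\cdot\frac{H}{N(N-1)} .
\end{equation}
It is linear in the responses. Below, $\E'$ is the conditional expectation given the first $n_0$ observations, and $r$ is the essential supremum of $\|X\|\one_T(X)$.

\begin{lemma}\label{lem:estimator}
For every balanced $F$ and every distribution in $\Pm$,
\begin{equation}\label{eq:risk}
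\E\|\widetilde\beta-\beta^*\|^2\leq\Rw+W(m)-2\mathcal B_F(m)+\E\|SU\|^2 .
\end{equation}
Moreover, for any matrix $M$ determined by the first $n_0$ observations,
\begin{gather}
\E'\|MH\|^2=N(N-1)\big\{\E'\|Mh_{ij}\|^2+\E'\ip{Mh_{ij}}{Mh_{ji}}+(N-2)\|MFm\|_{L^2}^2\big\},\label{eq:var1}\\
\E'\|(S-S_0-(N-2)I_d)H\|^2\leq C(Nd+r^4)N^2\big\{\E'\|h_{ij}\|^2+N\|Fm\|_{L^2}^2\big\}.\label{eq:var2}
\end{gather}
\end{lemma}

\begin{proof}
We have $h_{ij}=F(X_i,X_j)(\eps_j-\ip{Z_0}{X_j})$. By \eqref{eq:balanced}, integrating $h_{ij}$ over observation $i$ gives $0$, and integrating it over observation $j$ gives $Fm(X_i)$. Expanding the square then yields \eqref{eq:var1}.

Next, $\ip{SU}Z=\sum_{l\leq n}\ip U{\eps_lX_l}$. The quantity $\E'\ip{h_{ij}}{\eps_lX_l}$ equals $\mathcal B_F(m)$ if $l=i$, and $0$ otherwise. Hence $\E\ip{SU}Z=\mathcal B_F(m)$, and \eqref{eq:risk} follows from \eqref{eq:ols}.For \eqref{eq:var2}, we use a standard consequence of the Hoeffding decomposition. For a vector-valued function $\psi$ of $p\leq3$ among $N$ i.i.d.\ variables $O_i$,
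\begin{equation}\label{eq:hoeffding}
\E\Big\|\sum_{i_1,\dots,i_p\text{ distinct}}\psi(O_{i_1},\dots,O_{i_p})\Big\|^2\leq C\sum_{J\subset\{1,\dots,p\}}N^{2p-|J|}\,\E\big\|\E[\psi(O_1,\dots,O_p)|O_J]\big\|^2 .
\end{equation}
Set $H_1=\E'\|h_{ij}\|^2$ and $H_2=\|Fm\|_{L^2}^2$. With all indices larger than $n_0$,
\[
(S-S_0-(N-2)I_d)H=\sum_{i,j,l\text{ distinct}}(X_lX_l^\top-I_d)h_{ij}+\sum_{i\neq j}(X_iX_i^\top+X_jX_j^\top)h_{ij}.
\]
In the first sum, only the sets $J$ containing both $i$ and $l$ contribute to \eqref{eq:hoeffding}. By \eqref{eq:moments}, they give at most $Cd(N^3H_1+N^4H_2)$.

For the second sum, \eqref{eq:moments} and the Cauchy--Schwarz inequality give $\|\E[XX^\top w]\|^2\leq\kappa d\,\E\|w\|^2$ for any random vector $w$. Also, $\|X_i\|,\|X_j\|\leq r$ whenever $h_{ij}\neq0$. Up to constants, the sets $J=\{i,j\},\{i\},\{j\},\varnothing$ thus contribute at most
\[
N^2r^4H_1,\qquad N^3(r^4H_2+dH_1),\qquad N^3dH_1,\qquad N^4dH_2,
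\]
respectively. Adding these bounds proves \eqref{eq:var2}.
\end{proof}

We now build a balanced map from a scalar kernel $k$ that vanishes outside $T\times T$ and satisfies $\E[k(X,X')^2/\|X\|^2]<\infty$. Let $\Sigma_T=\E[XX^\top\one_T(X)]$. Since $\gamma$ is small, $\Sigma_T\succcurlyeq I_d/2$ and $\P(X\in T)\geq1/2$. Define
\begin{align*}
k^\circ(x,y)&=k(x,y)-\E\big[k(x,X)\ip X{\Sigma_T^{-1}y}\big]\one_T(y),\\
F^\circ(x,y)&=x\,k^\circ(x,y)/\|x\|^2,\\
F_k(x,y)&=F^\circ(x,y)-\one_T(x)\,\E F^\circ(X,y)/\P(X\in T).
\end{align*}
Here $X\neq0$ almost surely, by Assumption \ref{ass:sb}. The first and last steps are orthogonal projections in $L^2(P_X)$, in the variables $y$ and $x$ respectively, and $F_k$ is balanced. For $m\in\M$, let $b=\E[m(X)X\one_T(X)]$. By \eqref{eq:outside}, $\|b\|^2\leq C\gamma\nu^2$, and
\begin{equation}\label{eq:cross}
|\mathcal B_{F_k}(m)-k^\circ[m]|\leq2\|b\|\,\|F^\circ\|_{L^2}.
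\end{equation}
If $X\in T$ almost surely, then $b=0$ and $\mathcal B_{F_k}(m)=k[m]$ exactly.

\subsection{Proof of Theorem \ref{thm:upper}}

It remains to prove \eqref{eq:upper-mis}. Take $n_0=\lfloor n/2\rfloor$ and $F=F_k$, with $k(x,y)=2\ip{\Phi(x)}{\Phi(y)}$ and $\Phi$ from Lemma \ref{lem:W}. Then $k^\circ(x,y)=2\ip{\Phi(x)}{\Phi^\circ(y)}$, where
\[
\Phi^\circ(y)=\Phi(y)-\E\big[\Phi(X)\ip X{\Sigma_T^{-1}y}\big]\one_T(y).
\]
By \eqref{eq:dual}, $\|\E[\Phi(X)\ip Xv]\|^2\leq C\eta\|v\|^2$ for every $v$. Hence
\[
\|\Phi^\circ m-\Phi m\|\leq C\|b\|,\qquad \|\Phi^\circ(y)\|^2\leq C\big(\|y\|^4/n^2+\eta\big)\|y\|^2\one_T(y).
\]
Since $\|y\|^2\leq n$ on $T$, the definition of $\eta$ gives, for every $v\in\R^d$,
\begin{equation}\label{eq:phicirc}
\E\big[\|\Phi^\circ(X)\|^2(1+\ip vX^2)\big]\leq C\eta\,(d+n\|v\|^2).
\end{equation}

For $\Theta\in\mathcal H$, put $f_\Theta(x)=2x\ip{\Phi(x)}\Theta/\|x\|^2$. Lemma \ref{lem:W}(i), \eqref{eq:moments} and the Cauchy--Schwarz inequality show that
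\[
\E\|Mf_\Theta(X)\|^2\leq C\hs M^2\|\Theta\|^2/n^2 .
\]
Now $F^\circ(\cdot,y)=f_{\Phi^\circ(y)}$. The functions $F(\cdot,y)$ and $Fm$ are obtained from $f_{\Phi^\circ(y)}$ and $f_{\Phi^\circ m}$ by centering on $T$, which can only decrease the left-hand side. With \eqref{eq:phicirc}, we get $\|F^\circ\|_{L^2}^2\leq C\gamma^2\eta$ and, whenever $\hs M^2\leq d$,
\[
\E'\|Mh_{ij}\|^2\leq\frac{Cd}{n^2}\,\eta\,(d+n\|Z_0\|^2),\qquad n\|MFm\|_{L^2}^2\leq C\gamma\|\Phi^\circ m\|^2 .
\]
On $\mathcal A$, these bounds apply to both $M=I_d$ and $M=S_0/n$. Decompose
\[
SU=S_0U+(N-2)U+(S-S_0-(N-2)I_d)U.
\]
Using \eqref{eq:var1} for the first two terms, \eqref{eq:var2} with $r^2\leq n$ for the third, and then \eqref{eq:pilot}, we obtain
\[
\E\|SU\|^2\leq C\gamma\|\Phi m\|^2+C\gamma^2\eta+C\gamma\nu^2 .
\]
By \eqref{eq:cross} and $k^\circ[m]=2\ip{\Phi m}{\Phi^\circ m}$,
\[
2\mathcal B_F(m)\geq3\|\Phi m\|^2-C\gamma^2\eta-C\gamma\nu^2 .
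\]
Lemma \ref{lem:W}(ii) gives $W(m)\leq2\|\Phi m\|^2+C\gamma\nu^2+Ce^{-cn}$. Substituting the three bounds in \eqref{eq:risk},
\[
\E\|\widetilde\beta-\beta^*\|^2-\Rw\leq-(1-C\gamma)\|\Phi m\|^2+C(\gamma^2\eta+\gamma\nu^2+e^{-cn}).
\]
The first term is nonpositive for $n\geq Cd$. Finally, $\gamma\nu^2\leq C\gamma^2\eta$ and $e^{-cn}\leq C\gamma^4\leq C\gamma^2\eta$. \qed

\subsection{Proof of the third point of Theorem \ref{thm:fixed}}

Only the upper bound remains. Error terms may now depend on $P_X$, but are uniform over $\Pm$. For large $n$ we have $X\in T$ almost surely. Thus, by Lemma \ref{lem:W},
\begin{equation}\label{eq:bounded}
W(m)=Q[m]+O(e^{-cn}),\qquad \|n^2Q-3\Omega\|_{L^2}\to0 .
\end{equation}
In addition, every square-integrable kernel $k$ satisfies $\mathcal B_{F_k}(m)=k[m]$ and $\|F_k\|_{L^2}\leq\|k\|_{L^2}/r_0$.

\paragraph{The cost of the correction.}
Take $n_0=\lceil\sqrt n\rceil$. Then $N/n\to1$, $\P(\mathcal A)\to1$, $\op{S_0}\leq n_0r_1^2=o(n)$ and $r\leq r_1$. By \eqref{eq:var1} and \eqref{eq:var2}, on $\mathcal A$ we have
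\[
\E'\|SU\|^2\leq(1+o(1))\big\{\E'\|h_{ij}\|^2+n\|Fm\|_{L^2}^2\big\}+\E'\ip{h_{ij}}{h_{ji}} .
\]
By \eqref{eq:pilot}, the $L^2$ norm of $\one_{\mathcal A}(h_{ij}-F(X_i,X_j)\eps_j)$ is $o(1)\|F\|_{L^2}$. With $J_F(x,y)=\ip{F(x,y)}{F(y,x)}$, it follows that for large $n$ and every balanced $F$,
\begin{equation}\label{eq:cost}
\E\|SU\|^2\leq(1+o(1))\|F\|_{L^2}^2+J_F[m]+2n\|Fm\|_{L^2}^2 .
\end{equation}

\paragraph{The optimal kernel.}
The norm $\E[\|X\|^2K(X,X')^2]^{1/2}$ is equivalent to the $L^2$ norm, and $\Omega\in L^2$. So the supremum defining $\Gamma=\Gamma(P_X)$ is finite, and it is attained at some $K^*$ in the $L^2$ closure of $\K$. Perturbing $K^*$ by rescaling it, and by adding a positive multiple of $m(x)m(y)$, gives
\[
\E[\|X\|^2K^*(X,X')^2]=\Gamma,\qquad 2\,\E[\|X\|^2K^*(X,X')m(X)m(X')]\geq3\Omega[m]\quad(m\in\M).
\]
Since $K^*$ is orthogonal to linear forms in each variable, the map $F^*(x,y)=xK^*(x,y)$ is balanced. It satisfies $\|F^*\|_{L^2}^2=\Gamma$ and $2\mathcal B_{F^*}(m)\geq3\Omega[m]$.

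\paragraph{Cancelling the remaining terms.}
The kernel $J=J_{F^*}$ is integrable. Its truncation $J_n=J\one(|J|\leq n)$ therefore converges to $J$ in $L^1$. Define successively
\begin{align*}
k_1&=\tfrac12\big(Q-3n^{-2}\Omega+n^{-4}J_n\big),& \overline F&=n^{-2}F^*+F_{k_1},\\
k_2(x,y)&=2n\,\E\ip{\overline F(X,x)}{\overline F(X,y)},& F&=\overline F+F_{k_2}.
\end{align*}
By \eqref{eq:bounded}, $\|k_1\|_{L^2}=o(n^{-2})$. Next, $\|k_2\|_{L^2}\leq2n\|\overline F\|_{L^2}^2=O(n^{-3})$. Hence $n^2F\to F^*$ in $L^2$, and $n^4J_F\to J$ in $L^1$. Also, $2n\|Fm\|_{L^2}^2\leq4n\|\overline Fm\|_{L^2}^2+O(n^{-5})$. So \eqref{eq:cost} becomes
\[
\E\|SU\|^2\leq n^{-4}\Gamma+n^{-4}J_n[m]+4n\|\overline Fm\|_{L^2}^2+o(n^{-4}).
\]
On the other hand, $k_2[m]=2n\|\overline Fm\|_{L^2}^2$, so that
\[
2\mathcal B_F(m)\geq Q[m]+n^{-4}J_n[m]+4n\|\overline Fm\|_{L^2}^2 .
\]
Substituting these two bounds and \eqref{eq:bounded} in \eqref{eq:risk}, all terms depending on $m$ cancel. We are left with $\sup_{\Pm}\E\|\widetilde\beta-\beta^*\|^2\leq\Rw+n^{-4}\Gamma+o(n^{-4})$. \qed

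\section{Conclusion}

Under the small-ball and fourth-moment conditions, and for $n\geq Cd$, the well-specified formula $\sigma^2\E\,\tr(S^{-1})$ gives the misspecified minimax risk up to $O(\sigma^2(d/n)^3)$. With bounded sixth moments of the marginals, it does so up to $O(\sigma^2(d/n)^4)$. Both errors are attained. Least squares does not reach this accuracy in general, since it can lose a term of order $\sigma^2(d/n)^2$.

Two questions remain. Our estimator uses $P_X$, as the definition of $\Rm$ allows, and we have not determined the best accuracy of a single estimator over a class of unknown covariate distributions. Also, we proved that the constant $\Gamma(P_X)$ is attained only when $\|X\|$ is bounded above and away from zero. For Gaussian covariates in fixed dimension $d\geq2$, our results give the exact order $n^{-4}$, but only a lower bound on the constant.

\begin{thebibliography}{99}

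\bibitem{AC11} J.-Y. Audibert and O. Catoni. Robust linear least squares regression. \emph{Ann. Statist.} 39, 2011.

\bibitem{A22} D. Azriel, L. D. Brown, M. Sklar, R. Berk, A. Buja and L. Zhao. Semi-supervised linear regression. \emph{J. Amer. Statist. Assoc.} 117, 2022.

\bibitem{B71} L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 1971.

\bibitem{CC18} A. Chakrabortty and T. Cai. Efficient and adaptive linear regression in semi-supervised settings. \emph{Ann. Statist.} 46, 2018.

\bibitem{DWH22} M. Derezi\'nski, M. K. Warmuth and D. Hsu. Unbiased estimators for random design regression. \emph{J. Mach. Learn. Res.} 23, 2022. arXiv:1907.03411.

\bibitem{EME24} A. El Hanchi, C. J. Maddison and M. A. Erdogdu. Minimax linear regression under the quantile risk. \emph{Conference on Learning Theory}, 2024.

\bibitem{GL95} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

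\bibitem{HKZ14} D. Hsu, S. M. Kakade and T. Zhang. Random design analysis of ridge regression. \emph{Found. Comput. Math.} 14, 2014.

\bibitem{M22} J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2022. arXiv:1912.10754.

\bibitem{MVZ21} J. Mourtada, T. Va\v skevi\v cius and N. Zhivotovskiy. Distribution-free robust linear regression. \emph{Math. Stat. Learn.} 4, 2021.

\bibitem{N59} A. L. Nagar. The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations. \emph{Econometrica} 27, 1959.

\bibitem{OGC17} C. J. Oates, M. Girolami and N. Chopin. Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. Ser. B} 79, 2017.

\bibitem{O16} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 2016.

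\bibitem{PWX24} R. Pathak, M. J. Wainwright and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52, 2024.

\bibitem{RLTV08} J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, IMS, 2008.

\bibitem{VZ23} T. Va\v skevi\v cius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. \emph{Bernoulli} 29, 2023.

\end{thebibliography}

\end{document}
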